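# Superposition under binary cross-entropy: full representation without the logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A narrow network can give every feature a vector, or discard some features to protect the others. For the ReLU toy model of superposition with squared error, Guo, Liu and Gore found a transition between these behaviors at width of order $\bar E\log(n/\bar E)$, where $n$ is the number of features and $\bar E$ is the mean number of active ones. We solve the tied-weight model with sigmoid output and binary cross-entropy, for independent binary features with common firing probability $p=\bar E/n$, in the limit $p\to0$ with $n\gg p^{-5}$. The transition survives, but the logarithm does not. In globally near-optimal models, the represented fraction grows linearly with the width and reaches one at $m^*=2.218\ldots\,\bar E$. To leading order, the total loss keeps falling by half a nat per dimension until the much larger width $2\bar E\log(n/\bar E)$. Our lower bound on the loss covers all tied weights, and frames from finite geometry match it to second order at widths of order $\bar E$. Treating the crosstalk as Gaussian would misplace the transition by the factor $2.218\ldots$

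## 1 Introduction

Neural networks appear to hold more features than they have hidden dimensions. They do so by using overlapping vectors, at the price of crosstalk between features. The toy model of Elhage et al. (2022) isolates this trade-off.

Guo, Liu and Gore (2026) studied which features that model keeps when it is large. Using experiments and a Gaussian approximation of the crosstalk, they found a continuous transition from partial to full representation at $m^*\sim\bar E\log(n/\bar E)$. In their account, three events occur at this scale: the last features enter, the loss curve bends, and one thresholding step becomes able to decode the input. They anticipate similar transitions in other networks and leave other losses open. Since language models are trained on log-likelihood, we ask: **How far can the critical width fall when squared error is replaced by cross-entropy?**

We answer this exactly for binary cross-entropy and uniform binary features, in the large sparse limit. The critical width drops to a constant multiple of $\bar E$, while the leading-order bend of the loss stays at the scale $\bar E\log(n/\bar E)$. Almost every feature is therefore represented at widths where the model removes only a vanishing fraction of the entropy. We assume no symmetry of the solution and no form for the crosstalk.

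## 2 Toy model

The input $\boldsymbol x\in\{0,1\}^n$ has independent Bernoulli($p$) entries, and $\bar E=np$. This is the case $\sigma_v=0$ of Guo, Liu and Gore. Binary inputs alone do not lower the critical width: in their experiments it grows as $\sigma_v$ decreases (their appendix C.1.2).

With $\boldsymbol W=(\boldsymbol w_1\cdots\boldsymbol w_n)\in\mathbb R^{m\times n}$ and $\boldsymbol b\in\mathbb R^n$, the model and the loss are
$$\boldsymbol z=\boldsymbol W^T\boldsymbol W\boldsymbol x+\boldsymbol b,\qquad y_i=\sigma(z_i)=\frac1{1+e^{-z_i}},$$
$$\mathcal L=\frac1n\sum_i\mathcal L_i,\qquad \mathcal L_i=-\mathbb E\,[x_i\log y_i+(1-x_i)\log(1-y_i)].$$
Logarithms are natural. A feature with $\boldsymbol w_i=0$ costs at best the binary entropy $H(p)$, so we call $\Gamma_i=H(p)-\mathcal L_i$ the *gain* of feature $i$. We write
$$s_i=\|\boldsymbol w_i\|,\qquad \alpha=m/\bar E,\qquad \mathcal L^*=\inf_{\boldsymbol W,\boldsymbol b}\mathcal L .$$

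The *thermodynamic limit* is any sequence with $p\to0$ and $np^5\to\infty$. It includes the order of limits of Guo, Liu and Gore, in which $n\to\infty$ first. A sequence of models is *near-optimal* if $\mathcal L\le\mathcal L^*+o(p^2)$.

We count represented features by $r=\#\{i:s_i\ge1\}$. Near-optimality cannot control their participation ratio, because one very long vector can be included at negligible cost.

## 3 Results

Sec. 3.1 locates the transition, Sec. 3.2 gives the loss, and Sec. 3.3 explains the constant. Proofs are in appendix A. The results are governed by the function
$$f(g)=\frac g2+\frac{g^2}2+\frac{g^3}6-\frac{e^g-1}2 .$$
The ratio $f(g)/g$ is largest at $\alpha^*=2.218\ldots$, the unique positive root of
$$3(g-1)(e^g-1-g)=2g^3 .$$
The least concave majorant of $f$ on $[0,\infty)$ is $F(\alpha)=\alpha f(\alpha^*)/\alpha^*$ for $\alpha\le\alpha^*$, and $F(\alpha)=f(\alpha)$ beyond.

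### 3.1 Full representation arrives at a width linear in the number of active features

> **Key result 1:** In the thermodynamic limit, near-optimal models pass continuously from partial to full representation at $m^*=\alpha^*\bar E$.

**Theorem 1.** *Consider near-optimal models in the thermodynamic limit.*

*(a) If $\alpha\to\alpha_0\in(0,\infty)$, the empirical distribution of the $s_i^2$ converges weakly to*
$$\Big(1-\frac{\alpha_0}{\alpha^*}\Big)\delta_0+\frac{\alpha_0}{\alpha^*}\,\delta_{\alpha^*}\quad\text{if }\alpha_0<\alpha^*,\qquad\qquad \delta_{\alpha_0}\quad\text{if }\alpha_0\ge\alpha^* .$$
*In particular, $r/n\to\min\{1,\alpha_0/\alpha^*\}$.*

*(b) If $\alpha\to\infty$, all but $o(n)$ features have $\Gamma_i=(1+o(1))\,p\min\{\alpha/2,\log(1/p)\}$ and $s_i^2\ge\Gamma_i/p$. In particular, $r/n\to1$.*

Below $m^*$, extra width admits new features at a fixed norm. Above $m^*$, it lengthens the vectors already present. The split into two groups, which is an ansatz in the partial random projection approximation, is a conclusion here.

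### 3.2 Each dimension saves half a nat

> **Key result 2:** To leading order in the thermodynamic limit, the total loss falls by half a nat per dimension until $m=2\bar E\log(n/\bar E)$. The transition appears in the next order.

**Theorem 2.**

*(a) There is $p_0>0$ such that, for $p\le p_0$ and all $n,m,\boldsymbol W,\boldsymbol b$,*
$$\mathcal L\ge H(p)-\frac m{2n}-1.4\,p^2 .$$

*(b) In the thermodynamic limit, with $\alpha$ bounded away from zero,*
$$n\,(H(p)-\mathcal L^*)=(1+o(1))\min\Big\{\frac m2,\ \bar E\log\frac n{\bar E}\Big\}.$$

*(c) In the thermodynamic limit, with $\alpha\to\alpha_0\in(0,\infty)$,*
$$\mathcal L^*=H(p)-\frac m{2n}-p^2F(\alpha_0)+o(p^2).$$

Part (a) is not an information bound on the hidden vector, since one real coordinate can determine all of $\boldsymbol x$. It limits what the tied readout can extract.

### 3.3 Skewed crosstalk sets the constant

> **Key result 3:** Gaussian crosstalk would put the transition at $m=\bar E$. A negative skewness of order $p$ moves it to $\alpha^*\bar E$.

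Consider a tight frame with $d$ features per dimension and squared norms $g=1/(p(1-p)d)$ of order one. If its crosstalk were Gaussian, each feature would gain
$$\frac1{2d}+p^2\Big(f(g)-\frac{g^3}6\Big)+o(p^2)$$
(appendix A.2). The first term adds up to $m/2$ however many features are kept, so the second term decides. Its value per dimension is largest at $g=1$, which gives the prediction $m^*=\bar E$.

Negative overlaps cost less than positive ones, and the model can exploit this up to the constraint
$$\sum_{i,j}(\boldsymbol w_i\cdot\boldsymbol w_j)^3=\Big\|\sum_i\boldsymbol w_i^{\otimes3}\Big\|^2\ge0 .\tag{1}$$
Frames built from elliptic quadrics nearly attain equality while keeping every overlap small (appendix A.5). They restore the term $g^3/6$.

The main difficulty is the converse. The cost of a false positive grows only linearly at large logits, so long vectors escape any Taylor expansion. We handle them by comparing the activation of a feature with an exponential tilt of all the other features (appendix A.3).

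## 4 Related works

The question and the two-phase picture come from Guo, Liu and Gore (2026). They also measured negatively skewed crosstalk, which they treat as a finite size effect for squared error. Cowsik et al. (2024) analyzed squared error under permutation symmetry. Scherlis et al. (2022) explained the choice of features through increasing and diminishing returns to capacity, and our concave majorant is an instance of that idea.

Basu Roy Chowdhury and Weiner (2026) proved bounds on the optimal squared error for power activations, using tensor powers and finite fields. Recovery from superposition is studied by Garg et al. (2026), Ivanitskiy et al. (2026) and Li et al. (2026). For random dictionaries, half a nat per dimension is familiar from threshold decoding of equal-power sparse superposition codes (Joseph and Barron, 2014). We know of no earlier converse over all tied weights for this loss, or determination of its critical width.

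Our tools include the Welch (1974) bound, positivity of entrywise powers (Schoenberg, 1942), and Lindeberg's replacement method. Identity (8) is standard in the theory of capacity per unit cost (Verdú, 1990). Eq. (7) is a form of the I-MMSE relation (Guo, Shamai and Verdú, 2005). Step 2 of appendix A.3 is a zero-bias calculation in the sense of Goldstein and Reinert (1997). The frames come from a classical two-weight set (Calderbank and Kantor, 1986).

## 5 Discussion

Cross-entropy rewards weak evidence about a feature almost in proportion to its signal-to-noise ratio. Concentrating the width on fewer features therefore helps only at second order, and only until their squared norms reach $\alpha^*$. The coincidence of full representation with the compressed-sensing scale thus depends on the output layer and the loss. Estimates of feature counts from an observed transition should allow for this.

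Our results are limited to tied weights, sigmoid outputs, and uniform independent binary features. They do not cover softmax outputs. Only Theorem 2(a) is proved without the condition $n\gg p^{-5}$, and the constant may differ in smaller systems. Finally, the advantage of the optimal configuration near $m^*$ is of order $p^2$ per feature. We do not show that training finds it.

## References

- M. Basu Roy Chowdhury, E. M. Weiner. Effects of sparsity and superposition on loss in simple autoencoders. arXiv:2606.18538, 2026.
- R. Calderbank, W. Kantor. The geometry of two-weight codes. *Bull. London Math. Soc.*, 1986.
- A. Cowsik, K. Dolev, A. Infanger. The Persian rug. arXiv:2410.12101, 2024.
- N. Elhage et al. Toy models of superposition. *Transformer Circuits*, 2022.
- N. Garg, J. Kleinberg, K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.
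- L. Goldstein, G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.*, 1997.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- L. Guo, Y. Liu, J. Gore. Emergent phases of superposition: from partial to full representation. arXiv:2609.36455, 2026.
- J. Hirschfeld. *Finite Projective Spaces of Three Dimensions*. Oxford, 1985.
- M. Ivanitskiy, J. Jasper, E. King, D. Mixon. Towards a mathematical theory of superposition. arXiv:2608.27540, 2026.
- A. Joseph, A. Barron. Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inf. Theory*, 2014.
- X. Li et al. The ball and the box. arXiv:2610.11744, 2026.
- A. Scherlis et al. Polysemanticity and capacity in neural networks. arXiv:2210.01892, 2022.
- I. Schoenberg. Positive definite functions on spheres. *Duke Math. J.*, 1942.
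- S. Verdú. On channel capacity per unit cost. *IEEE Trans. Inf. Theory*, 1990.
- L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.

## A Theoretical analysis

### A.1 Notation and elementary estimates

Throughout, $p$ is small, and $c,C$ denote positive absolute constants. In A.1, A.3 and A.4, each $o(1)$ is bounded by a function of $p$ alone. Brackets $\langle\cdot\rangle$ denote averages over features. Put
$$v=p(1-p),\quad L=\log\tfrac{1-p}p,\quad B=4\log L,\quad \varphi(z)=\log(1+e^z),\quad \rho(z)=\min\{z^2,|z|\},$$
$$K(a)=\log(1-p+pe^a)-pa,\quad T(a)=\tfrac v2a^2+\tfrac{v(1-2p)}6a^3,\quad \psi(a)=e^a-\sum_{k=0}^3\frac{a^k}{k!}\ge0.$$
Expanding $\mathcal L_i=\mathbb E[\varphi(z_i)-x_iz_i]$ gives
$$\Gamma_i=vs_i^2-\mathbb EK(z_i+L)\le ps_i^2,\qquad \Gamma_i\le H(p)=p(L+1)+O(p^2).\tag{2}$$
The polynomial $T$ is the cubic Taylor polynomial of $K$. On $[-3,B]$ we have $K^{(k)}(a)=(1+o(1))pe^a$ for $k=2,3,4$. Hence on this interval
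$$K=T+(1+o(1))\,p\psi.\tag{3}$$

A *row* is a finite list of numbers $a_j\in[-3,B]$. Its crosstalk is $\eta=\sum_ja_j(x_j-p)$. For $t\in[0,1]$, let $P_t$ be the input law reweighted by $e^{t\eta}$ and normalized. Under $P_t$ the $x_j$ are independent, with variances $v_{jt}=K''(ta_j)$. Let $M_t$ and $V_t=dM_t/dt$ be the mean and variance of $\eta$. Define
$$M=M_1=\sum_ja_jK'(a_j),\quad \Lambda=\sum_jK(a_j),\quad D=M-\Lambda=\mathrm{KL}(P_1\|P_0),\quad S=p\sum_j\psi(a_j).$$
The quantity $S$ measures how far the row is from Gaussian. Termwise comparison gives
$$\Lambda\le\tfrac34M,\qquad cM\le V_1\le CBM,\qquad V_t\le CV_1,\qquad \sum_jv_{jt}a_j^4\le CB^4S.\tag{4}$$
For the first bound, note that $(e^a-1-a)/(a(e^a-1))$ is decreasing and is below $0.72$ at $a=-3$.

We have $M=\int_0^1V_t\,dt$ and $D=\int_0^1tV_t\,dt$. Bounding $dV_t/dt$ and using Cauchy–Schwarz gives
$$|V_t-M|+|D-M/2|\le Cp\sum_j|a_j|^3e^{a_j}\le CB^3\sqrt{MS}.\tag{5}$$

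We use two facts about a variable $X$ that equals a constant plus independent centered terms, each bounded by $B_0\ge1$.

- **Berry–Esseen.** Its distribution function is within $CB_0/\sqrt{\operatorname{Var}X}$ of the Gaussian one with the same mean and variance.
- **Fourth moment.** With $\omega^2=\mathbb EX^2$, we have $\mathbb EX^4\le C\omega^2(\omega^2+B_0^2)$. So, for large $C'$, the event $|X|>C'(\omega+B_0)$ carries at most a quarter of $\mathbb EX^2$. For any event $A$ it follows that
$$\mathbb E[X^2;A]\ge\omega^2/2\quad\Longrightarrow\quad\mathbb E[\rho(X);A]\ge c\,\omega^2/(\omega+B_0).\tag{6}$$

### A.2 Gaussian crosstalk

Let $R=e^{\eta-\Lambda}=dP_1/dP_0$ and $\bar P=(1-p)P_0+pP_1$. With $\Xi(y)=(1+y)\log(1+y)-y$, define
$$J=\mathrm{KL}(\bar P\|P_0)=\mathbb E_0\,\Xi(p(R-1)),\qquad \mathcal J(\gamma)=\mathbb E\,\Xi(p(e^{N_\gamma}-1)),$$
where $N_\gamma\sim\mathcal N(-\gamma/2,\gamma)$. Also let $Y_\gamma\sim\mathcal N(\gamma/2-L,\gamma)$.

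**Lemma 1.** *The function $\mathcal J$ is increasing, and $\mathcal J(\gamma)/p^2\to(e^\gamma-1)/2$ locally uniformly. For fixed $\delta\in(0,1]$ and $0<\gamma\le(2-\delta)L$,*
$$\mathcal J(\gamma)\le p\,\mathbb E\varphi(Y_\gamma)\le C_\delta\,\mathcal J'(\gamma)\le C_\delta\,p\,e^{-\delta^2L/16}.$$

*Proof.* For $\phi(y)=\Xi(p(e^y-1))$ we have $\phi''-\phi'=pe^y\sigma(y-L)$. The heat equation gives
$$\mathcal J'(\gamma)=\tfrac12\mathbb E(\phi''-\phi')(N_\gamma)=\tfrac p2\,\mathbb E\sigma(Y_\gamma).\tag{7}$$
Since $\mathbb E\sigma(Y_\gamma)/p\to e^\gamma$, the first two claims follow.

Next, $\mathcal J=\mathbb E[(1-p+pe^{N_\gamma})\log(1-p+pe^{N_\gamma})]$. The part with weight $1-p$ is nonpositive by Jensen's inequality. The other part is at most $p\,\mathbb E\varphi(Y_\gamma)$.

On $y\le0$ we have $\varphi\le2\sigma$. On $y\ge0$ the log-density of $Y_\gamma$ has slope at most $-\delta/4$, so $\mathbb E[Y_\gamma\mid Y_\gamma>0]\le4/\delta$. Thus $\mathbb E\varphi(Y_\gamma)\le C_\delta\mathbb E\sigma(Y_\gamma)$. The last inequality follows from $\sigma(y)\le e^{\delta y/4}$. ∎

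The optimal gain under Gaussian crosstalk with signal-to-noise ratio $\gamma$ is the mutual information $p\gamma/2-\mathcal J(\gamma)$. Taking $\gamma=1/(v(d-1))$ gives the formula in Sec. 3.3.

**Lemma 2.** *Let $\phi>0$ satisfy $|\phi^{(k)}|\le C_0\phi$ for $k=1,2,3$, with $C_0\ge1$ fixed. Put $\kappa=p\sum_j|a_j|^3e^{C_0|a_j|}$. For every row and every $\gamma\ge0$,*
$$\mathbb E_0\phi(\eta-\Lambda)=e^{O(\kappa+|M-\gamma|)}\,\mathbb E\phi(N_\gamma).$$

*Proof.* Let $X$ be either $a_j(x_j-p)$ or a centered Gaussian with the same variance. For every $y$, Taylor's theorem gives
$$\mathbb E\phi(y+X)=\phi(y)+\tfrac12va_j^2\phi''(y)+O(p|a_j|^3e^{C_0|a_j|})\,\phi(y).$$
Both corrections are $o(\phi(y))$. Replacing the terms of $\eta$ one at a time therefore costs a factor $e^{O(\kappa)}$.

Changing the mean or variance of the resulting Gaussian by $\epsilon$ costs a factor $e^{O(\epsilon)}$. By (5), the changes needed are $O(\kappa+|M-\gamma|)$. ∎

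The lemma applies to translates of $\varphi$ and to $e^y\varphi(y-L)$. It also applies to $p^2+\Xi(p(e^y-1))$. Indeed, with $w=pe^y$, this function is comparable to $p^2+w\log(1+w)$, and its first three derivatives equal $w\log(1-p+w)+O(w^2/(1+w))$.

### A.3 The gain of a single feature

Give a feature the self-weight $M$ and the crosstalk $\eta$. Multiply both by $\mu\ge0$ and add a bias $b$. The loss is
$$\ell(\mu,b)=(1-p)\,\mathbb E_0\varphi(\mu\eta+b)+p\,\mathbb E_0\varphi(-\mu\eta-\mu M-b).$$
Call the row *light* if $M\le L/10$, and *heavy* otherwise.

**Proposition 3.** *Suppose $0<M\le5L$ and $D\le L+2$. For all $\mu\ge0$ and $b$,*
$$H(p)-\ell(\mu,b)\le pD-(1-o(1))J+o(pS+p^2),$$
*except that the term in $J$ is omitted for heavy rows with $S>L^{2/3}$.*

*Proof.* **Step 0: the exceptional rows.** For these rows, $cL\le V_1\le CBL$. Berry–Esseen gives $P_1(M\le\eta\le M+\sqrt{V_1})\ge1/4$, so
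$$\pi:=P_0(\eta\ge M)\ge\tfrac14e^{-D-\sqrt{V_1}}.$$
Put $y=\mu M+b$. Jensen's inequality, followed by minimization over $y$, gives
$$\ell\ge(1-p)\pi\varphi(y)+p\varphi(-y)\ge p(L+\log\pi).$$
Hence $H(p)-\ell\le p(D+\sqrt{V_1}+3)=pD+o(pS)$. From now on, heavy rows have $S\le L^{2/3}$.

**Step 1: an auxiliary prediction problem.** Draw a Bernoulli($p$) label. Draw the other features from $P_1$ if the label is one, and from $P_0$ otherwise. The posterior logit is $z^*=\eta+b^*$, where $b^*=-\Lambda-L$. Writing $\sigma^*=\sigma(z^*)$, we have $p\,dP_1=\sigma^*d\bar P$.

The mutual information of this problem is $pD-J$. So the logit $z=\mu\eta+b$ has loss
$$\ell^\circ:=(1-p)\mathbb E_0\varphi(z)+p\,\mathbb E_1\varphi(-z)=H(p)-pD+J+\mathcal R.\tag{8}$$
Here $\mathcal R=\bar{\mathbb E}\,\mathrm{kl}(\sigma^*\|\sigma(z))\ge0$, and $\mathrm{kl}$ is the Bernoulli relative entropy.

**Step 2: interpolation.** Call $(\mu,b)$ *admissible* if $\mu\le2$ and $(1-p)\mathbb E_0\sigma(z)\le p$. The pair $(1,b^*)$ is admissible. So is any $\mu\le2$ with its optimal bias, by the equation $\partial_b\ell=0$.

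For an admissible pair, put
$$Z_t=\mu(\eta-M_t+M)+b,\qquad \tau_t=\mathbb E_t\sigma(Z_t),\qquad \tau=\sup_t\tau_t .$$
Let $Z_t^{j0}$ and $Z_t^{j1}$ be $Z_t$ with $x_j$ set to $0$ and to $1$. Define
$$I_{jt}=\mathbb E_t|\sigma(Z_t^{j1})-\sigma(Z_t^{j0})|,\qquad \mathcal E=2\sup_t\sum_jv_{jt}a_j^2I_{jt}.$$
For $\phi(z)=\varphi(-z)$ or $\phi=\sigma$, differentiation gives
$$\frac d{dt}\mathbb E_t\phi(Z_t)=\sum_jv_{jt}a_j\,\mathbb E_t\big[\phi(Z_t^{j1})-\phi(Z_t^{j0})-\mu a_j\phi'(Z_t)\big].$$
Both functions satisfy $|\phi''|\le\sigma'$. By the mean value theorem, the derivative is at most $\mathcal E$ in absolute value. Therefore
$$|\ell-\ell^\circ|\le p\mathcal E,\qquad \tau\le\tau_1+\mathcal E.\tag{9}$$
Because $\sigma$ is increasing, every index set $A$ also satisfies
$$\sum_{j\in A}v_{jt}a_j^2I_{jt}=\mathbb E_t[\xi_A\,\sigma(Z_t)],\qquad \xi_A=\sum_{j\in A}a_j|a_j|(x_j-\mathbb E_tx_j).\tag{10}$$

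**Step 3: each coordinate has small influence.** For a light row, Chebyshev's inequality and admissibility give $\sigma(b-2\sqrt{2V_0})\le2p/(1-p)$. Thus $b\le-L+o(L)$ and $\mathbb E_tZ_t\le-3L/4$. A second application of Chebyshev's inequality gives
$$\tau_t,\ I_{jt}\le\mathbb E_t\sigma(Z_t+2B)\le CB/L.\tag{11}$$

For a heavy row, (5) gives $V_t=M(1+O(B^3L^{-1/6}))$. By Berry–Esseen, $\eta$ lies in an interval of length $h\ge B$ with $P_t$-probability at most $Ch/\sqrt L$. The same holds with one term of $\eta$ removed. The map $y\mapsto\sigma(\mu y+b)$ is monotone with range in $[0,1]$, so these Gaussian approximations give
$$I_{jt}\le CB/\sqrt L,\qquad |\tau_t-\tau_1|\le L^{-1/7}.\tag{12}$$

**Step 4: it suffices to treat admissible pairs.** The function $\mu\mapsto\min_b\ell(\mu,b)$ is convex, so we need only show $\min_b\ell(2,b)\ge\ell(1,b^*)$. By (8) and (9), this holds if $\mathcal R/p$ at $\mu=2$ exceeds twice the largest $\mathcal E$ of an admissible pair.

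When $z^*\le0$, we have $\varphi''\ge c\sigma^*$ within distance one of $z^*$. Hence $\mathrm{kl}(\sigma^*\|\sigma(z))\ge c\sigma^*\rho(z-z^*)$. At $\mu=2$, the difference $X=z-z^*$ is $\eta$ plus a constant, and
$$\mathcal R/p\ge c\,\mathbb E_1[\rho(X);z^*\le0].$$

For a heavy row, $\mathbb E_1z^*=D-L\le2$, so $P_1(z^*\le0)\ge0.4$. The interval bound in Step 3 then gives $\mathcal R/p\ge c\sqrt L$. On the other hand, (4), (10) and Cauchy–Schwarz give $\mathcal E\le CB^2\sqrt S=o(\sqrt L)$.

For a light row, $P_1(z^*>0)\le CV_1/L^2$. Let $\omega^2=\mathbb E_1X^2\ge V_1$. The fourth moment bound and Cauchy–Schwarz give
$$\mathbb E_1[X^2;z^*>0]\le C\omega^2\sqrt{V_1+B^2}/L=o(\omega^2).$$
By (6), $\mathcal R/p\ge cV_1/\sqrt{BL}$. By (11), $\mathcal E\le CV_1B/L$, which is of smaller order.

**Step 5: absorbing the error.** Let $\theta=L^{-1/10}$. Entries with $|a_j|>\theta$ contribute at most $C\theta^{-2}B^5S/\sqrt L=o(S)$ to $\mathcal E$. For the set $A$ of remaining entries, $\mathbb E_t\xi_A^4\le C(S^2+\theta^4S)$. Hölder's inequality in (10) gives
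$$\mathcal E\le o(S+\tau)+CS^{1/2}\tau^{3/4}.\tag{13}$$

*Suppose $\tau\le\theta$.* Then (13) and (9) give $\mathcal E=o(S+\tau_1)$. Relative entropy dominates squared Hellinger distance, so $\sigma(z)\le2\sigma^*+2\,\mathrm{kl}(\sigma^*\|\sigma(z))$. Therefore
$$p\tau_1=\bar{\mathbb E}[\sigma^*\sigma(z)]\le2\,\mathbb E_0\frac{p^2R^2}{1-p+pR}+2\mathcal R\le C(J+p^2)+2\mathcal R.$$
The last step uses $\Xi(y)\ge y^2/(2+2\max\{y,0\})$. Thus $p\mathcal E=o(pS+J+p^2+\mathcal R)$.

*Suppose $\tau>\theta$.* By (11) the row is heavy, and by (12) $\tau_1\ge\theta/2$. Admissibility says that $\mathbb E_1[e^{-z^*}\sigma(z)]\le1$. Together with the interval bound, this gives
$$\tau_1\le e^{-L^{1/4}}+P_1(z^*>-L^{1/4})\le P_1(z^*>L^{1/4})+CL^{-1/4}.$$
So the event $z^*>L^{1/4}$ has $P_1$-probability at least $\theta/4$. On that event, $\Xi(p(R-1))\ge pRz^*/2$. Hence $J\ge pL^{3/20}/8$, so $p=o(J)$. Now (13) gives $p\mathcal E=o(pS+J)$.

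In both cases, (8) and (9) finish the proof. ∎

### A.4 Summing over features

Fix any $\boldsymbol W,\boldsymbol b$, and let $G=\boldsymbol W^T\boldsymbol W$. We attach a row to each feature.

If $G_{ii}>0$, consider the numbers $\lambda G_{ij}$, $j\ne i$, clipped to $[-3,B]$. The value of $M$ for this row is continuous in $\lambda$ and is $O(\lambda^2)$ near zero. Let $\lambda_i$ be the first positive $\lambda$ at which $\lambda G_{ii}$ equals either $M$ or $5L$. If $G_{ii}=0$, put $\lambda_i=0$.

Denote the resulting row by $(a_{ij})_j$, and put $\gamma_i=\lambda_iG_{ii}$. Then $M_i\le\gamma_i\le5L$, and $M_i=\gamma_i$ whenever $\gamma_i<5L$. Define
$$\Delta(\gamma)=\min\{\mathcal J(\gamma),\,pe^{-2\sqrt L}\},\qquad \Pi(\gamma)=\frac\gamma2+\frac{\gamma^2}2+\frac{\gamma^3}6 .$$

**Proposition 4.** *There is $\varepsilon_p\to0$ such that*
$$\Gamma_i\le U_i:=p(\gamma_i-\Lambda_i)-(1-\varepsilon_p)\Delta(\gamma_i)+\tfrac p{20}S_i+\varepsilon_pp^2.\tag{14}$$
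*With $f_p=\Pi-(1-\varepsilon_p)\Delta/p^2$,*
$$\langle U_i\rangle\le\frac m{2n}-\frac{p\alpha}2\Big(1-\frac{\sqrt{1-p}\,\langle\gamma_i\rangle}\alpha\Big)^2+p^2\langle f_p(\gamma_i)\rangle-\frac p{20}\langle S_i\rangle+o(p^2).\tag{15}$$

*Proof of (14).* A zero vector has $\Gamma_i\le0$. If $\gamma_i-\Lambda_i\ge L+2$, the claim follows from (2). By (4), this covers the case $\gamma_i=5L$.

In the remaining case, $M_i=\gamma_i$. Shrinking an independent centered term cannot increase a convex loss. So $\mathcal L_i\ge\ell(1/\lambda_i,b)$ for some $b$, and Proposition 3 applies.

- If $S_i\ge e^{-\sqrt L}$, then $\Delta(\gamma_i)=o(pS_i)$, and the term in $J$ is not needed.
- Otherwise $\kappa\le L^{O(1)}\sqrt{S_i}=o(1)$, and Lemma 2 gives $J=(1+o(1))\mathcal J(\gamma_i)+o(p^2)$.

*Proof of (15).* Let $\tilde G_{ij}=\sqrt{\lambda_i\lambda_j}\,G_{ij}$. This is a Gram matrix of rank at most $m$, with diagonal $\gamma_i$ and entries bounded by $5L$. Put $\chi=K-p\psi/10$. By (3), $\chi\ge T\ge0$ on $[-3,B]$. We claim that
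$$\chi(a_{ij})+\chi(a_{ji})\ge2T(\tilde G_{ij}).\tag{16}$$
There are four cases.

- If the entries are nonnegative and unclipped, use $\chi\ge T$ and the arithmetic–geometric mean inequality.
- If one is clipped at $B$, use $\chi(B)\ge pL^4/2\ge2T(5L)$.
- If one is clipped at $-3$, use $\chi(-3)>1.8p$ and $T\le(2/3+o(1))p$ on the negative axis.
- If they are negative and unclipped, it suffices that $\chi(-y)$ is convex in $\log y$ on $(0,3]$. We have
$$\frac1p\frac d{dy}\Big(y\frac d{dy}\chi(-y)\Big)=(0.9+o(1))(1-e^{-y}+ye^{-y})+0.1\,(2y-1.5y^2).$$
Both terms are nonnegative for $y\le4/3$. For $1\le y\le3$, the sum is at least $0.9-0.75-o(1)>0$.

Now sum (16). Apply (1) to $\tilde G$, together with the Welch bound $\sum_{i,j}\tilde G_{ij}^2\ge\Sigma^2/m$, where $\Sigma=\sum_i\gamma_i$. This gives
$$\sum_i(\Lambda_i-S_i/10)\ge\frac{v\Sigma^2}{2m}-\sum_iT(\gamma_i).$$
Substitute into (14) and complete the square:
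$$p\Sigma-\frac{pv\Sigma^2}{2m}=\frac m2-\frac m2\Big(1-\frac{\sqrt{pv}\,\Sigma}m\Big)^2+(p-\sqrt{pv})\Sigma.$$
Finally, $(p-\sqrt{pv})\gamma+pT(\gamma)=p^2\Pi(\gamma)+O(p^3L^3)$ on $[0,5L]$. ∎

Lemma 1 shows that $f_p\to f$ locally uniformly. With $\delta=1$ and the monotonicity of $\Delta$, it also gives $\Delta(\gamma)\ge cp^2e^{c\gamma}$ on $[1,5L]$. Hence
$$f_p(\gamma)\le C-\frac{\Delta(\gamma)}{2p^2}\le C'-\gamma^2\qquad(0\le\gamma\le5L).\tag{17}$$

### A.5 Frames that attain the bound

Let $q$ be an odd prime. An elliptic quadric in $\mathrm{PG}(3,q)$ has $q^2+1$ points. Exactly $q^2+1$ planes meet it in one point, and all other planes meet it in $q+1$ points (Hirschfeld, 1985).

Let $\Omega\subset\mathbb F_q^4$ consist of the $(q-1)(q^2+1)$ nonzero vectors that represent its points. Define
$$\Theta_{ij}=\frac1{|\Omega|}\sum_{\xi\in\Omega}\cos\frac{2\pi\,\xi\cdot(i-j)}q\quad(i,j\in\mathbb F_q^4),\qquad d_q=\frac{q^4}{|\Omega|}=q+O(1).$$
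The matrix $\Theta$ has unit diagonal, and $\Theta/d_q$ is an orthogonal projection of rank $|\Omega|$.

For $i\ne j$, a point of the quadric contributes $q-1$ to the sum if it lies on the plane $(i-j)^\perp$, and $-1$ otherwise. So each row of $\Theta$ has $|\Omega|$ entries equal to $-(q^2-q+1)/|\Omega|$. Its other off-diagonal entries equal $1/(q^2+1)$. Summing over $j\ne i$,
$$\sum\Theta_{ij}^2=d_q-1,\quad \sum\Theta_{ij}^3=-1+O(1/q),\quad \sum|\Theta_{ij}|^3=O(1),\quad \sum\Theta_{ij}^4=O(1/q).$$

A *block* has Gram matrix $g\Theta$, where $g=1/(vd_q)$. Assume $1\le g\le(2-\delta)L$ with $\delta$ fixed. The row $a_j=g\Theta_{ij}$ then has entries $o(1)$, and
$$\Lambda=g/2-T(g)+O(p^2L^5),\qquad \kappa+|M-g|=O(pL^3).$$
Choose the bias so that $z_i=z^*+gx_i$. Comparing with (8) at $z=z^*$ gives the identity
$$\Gamma_i=p(g-\Lambda)-J-p\,[\mathbb E_0\varphi(z^*+g)-\mathbb E_1\varphi(z^*)].$$
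By Lemma 2, both expectations equal $(1+O(pL^3))\mathbb E\varphi(Y_g)$. By Lemma 1, their difference is $o(p)$. Applying Lemma 2 to $J$ as well,
$$\Gamma_i=\frac1{2d_q}+p^2\Pi(g)-(1+o(1))\mathcal J(g)+o(p^2).\tag{18}$$

We place blocks in orthogonal subspaces. Leftover features get the zero vector and bias $-L$, and so have zero gain. Ratios of consecutive primes tend to one, which permits the following choices.

- If $\alpha\to\alpha_0<\alpha^*$, choose $q$ with $g\to\alpha^*$ and use $\lfloor m/|\Omega|\rfloor$ blocks. They hold $(\alpha_0/\alpha^*+o(1))n$ features.
- Otherwise, choose consecutive primes with $d_q\le n/m\le d_{q'}$. Write $n=n_1+n_2$ with $n_1/d_q+n_2/d_{q'}=m$. Use $\lfloor n_1/q^4\rfloor$ and $\lfloor n_2/q'^4\rfloor$ blocks of the two kinds. Both kinds have $g=(1+o(1))\alpha$.

Rounding wastes $O(p^{-3})=o(p^2n)$ dimensions and $O(p^{-4})=o(n)$ features. In the thermodynamic limit, (18) therefore gives
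$$H(p)-\mathcal L^*\ge\frac m{2n}+p^2F(\alpha_0)-o(p^2)\qquad\text{if }\alpha\to\alpha_0\in(0,\infty).\tag{19}$$
If $\alpha\to\infty$ and $(1+\epsilon)\alpha\le(2-\delta)L$ for fixed $\epsilon,\delta>0$, it gives
$$H(p)-\mathcal L^*\ge\frac m{2n}-2\mathcal J((1+\epsilon)\alpha)=\frac m{2n}-o(p).\tag{20}$$

### A.6 Proofs of the theorems

**The concave majorant.** We have $(gf'-f)'=gf''$, and $f''=1+g-e^g/2$ changes sign once on $(0,\infty)$, from positive to negative. So $gf'-f$ has a unique positive zero $\alpha^*$, and $f$ is strictly concave beyond it. This gives the stated form of $F$.

The tangent to $F$ at $\alpha_0$ touches $f$ only at $\{0,\alpha^*\}$ if $\alpha_0\le\alpha^*$, and only at $\alpha_0$ otherwise. Hence a law $\nu$ on $[0,\infty)$ with mean $\alpha_0$ has $\int f\,d\nu\le F(\alpha_0)$. Equality holds only for the law in Theorem 1(a).

**Theorem 2(a,b).** The maximum of $f$ occurs at the positive root of $e^g=(1+g)^2$ and equals $1.388\ldots$ So (14), (15) and (17) give (a).

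The upper bound in (b) follows from (a) and (2). For the lower bound, pass to subsequences and use (19) or (20). If $\alpha>(2-3\epsilon)L$, first reduce the width to that level. Then let $\epsilon\to0$.

**Theorem 2(c).** Take a near-optimal sequence and compare (15) with (19). By (17), $\langle\gamma_i^2\rangle$ is bounded and $\langle\gamma_i\rangle\to\alpha_0$. So the empirical laws of the $\gamma_i$ are tight, and every limit $\nu$ has mean $\alpha_0$. Along a subsequence with limit $\nu$,
$$F(\alpha_0)\le\liminf\langle f_p(\gamma_i)\rangle\le\limsup\langle f_p(\gamma_i)\rangle\le\int f\,d\nu\le F(\alpha_0).$$
This proves (c). It also shows that the $\gamma_i$ have the limit law in Theorem 1(a), and that
$$\langle S_i\rangle=o(p),\qquad\langle U_i-\Gamma_i\rangle=o(p^2).$$

**Theorem 1(a).** It remains to replace $\gamma_i$ by $s_i^2$. By Markov's inequality and tightness, it suffices to consider a sequence of features with
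$$\gamma_i\to\gamma<\infty,\qquad S_i=o(p),\qquad U_i-\Gamma_i=o(p^2),$$
and show that $s_i^2\to\gamma$. We may assume $\boldsymbol w_i\ne0$.

Here $\sum_ja_{ij}^4\to0$, so no entry is clipped. By (5) and (14), $\Gamma_i/p\to\gamma/2$. Put $\mu_i=1/\lambda_i$, so that $s_i^2=\mu_i\gamma_i$. By (2) and Jensen's inequality,
$$\Gamma_i/p\le\mu_i\gamma_i-\Phi(\mu_i),\qquad \Phi(\mu)=\min_b\mathbb E_0K(\mu\eta+b)/p.$$
The function $\Phi$ is convex with $\Phi(0)=0$, and $K\ge cp\rho$ everywhere.

*Suppose $\gamma>0$.* Then $\eta$ converges in law to $\mathcal N(0,\gamma)$, and $K(y)/p\to e^y-1-y$ locally uniformly. Divergent biases have divergent cost, since $K\ge cp\rho$. So Fatou's lemma gives $\liminf\Phi(\mu')\ge\mu^2\gamma/2$ whenever $\mu'\to\mu$.

Taking $\mu=3$ and using convexity shows that $\mu_i\ge3$ would make the gain negative. Hence $\mu_i$ is bounded. Each of its limits satisfies $\gamma/2\le\mu\gamma-\mu^2\gamma/2$, which forces $\mu=1$.

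*Suppose $\gamma=0$.* For each fixed $\mu_0$, (6) with $B_0=1$ eventually gives $\Phi(\mu_0)\ge c\mu_0^2\gamma_i$. Take $\mu_0=2/c$. If $\mu_i\le\mu_0$, then $s_i^2\le\mu_0\gamma_i$. Otherwise, convexity gives $\Gamma_i/p\le-s_i^2$. In both cases $s_i^2\to0$.

**Theorem 1(b).** The bound on $s_i^2$ is (2). Pass to a subsequence on which $\alpha/L$ converges in $[0,\infty]$. If the limit is at least $2$, Theorem 2(b) gives $\langle\Gamma_i\rangle=(1-o(1))H(p)$. The claim then follows from $\Gamma_i\le H(p)$.

Otherwise, fix small $\epsilon,\delta>0$ with $(1+2\epsilon)\alpha\le(2-\delta)L$, and put $\mathcal J_1=\mathcal J((1+\epsilon)\alpha)\gg p^2$. Combining (15), (17) and (20),
$$\langle\Delta(\gamma_i)+pS_i\rangle\le C\mathcal J_1.$$
By Lemma 1, $\langle S_i\rangle$ is exponentially small in $L$.

Lemma 1 and the monotonicity of $\Delta$ also give $\Delta(\gamma)\ge\mathcal J_1e^{c_\delta\epsilon\gamma}$ for $(1+2\epsilon)\alpha\le\gamma\le5L$. The features in this range therefore have $\sum\gamma_i=o(n)$.

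Now (5) and (14) give
$$\Gamma_i\le(1+2\epsilon)\,p\alpha/2+e_i,\qquad e_i\ge0,\qquad\langle e_i\rangle=o(p).$$
By (20), $\langle\Gamma_i\rangle\ge p\alpha/2-o(p)$. Therefore $\langle|\Gamma_i-p\alpha/2|\rangle\le(2\epsilon+o(1))\,p\alpha$. Letting $\epsilon\to0$ completes the proof. ∎
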